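# Sharp Minimax Rates for Learning from Hard Labels with Supervision on Rare Non-Hard-Labeled Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sugiyama and Uchida (2025) build soft labels by mixing a hard label with a distribution over the remaining classes. Their optimal mixing coefficient is the true probability of the hard label, which the learner does not observe. *How much can any learner gain without it?* We answer this for $\beta$-Hölder class probabilities in dimension $d\ge3$. Suppose the classes outside the top two carry mass at least $r$, and the bias term of the supervision is at most $B$ on average. Then the minimax excess risk is, up to constants,

$$\min\Big\{n^{-\frac{\beta}{2\beta+d}},\ (nr^{\kappa})^{-\frac\beta d}+\sqrt{B/r}\Big\},\qquad \kappa=\min\Big\{1,\frac{2d}{2\beta+d}\Big\}.$$

Even perfect supervision fails to improve the hard-label rate when $r$ is below an explicit threshold. In contrast, the confidence of the hard label alone always gives the soft-label rate $n^{-\beta/d}$. There is a phase transition at $\beta=d/2$, and for $\beta>d$ a class too rare to appear in the sample can accelerate learning polynomially. The lower bound uses small random fluctuations of the rare classes to hide the decision boundary from noiseless observations.

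## 1 Introduction

When instances are scarce, one can ask for more information about each of them. Sugiyama and Uchida [1] study the soft label $p_\lambda=\lambda p_S+(1-\lambda)p_{\mathrm A}$, where $p_S$ is the hard label and $p_{\mathrm A}$ is additional supervision. They split its Kullback–Leibler (KL) error into two terms. The *bias* measures how well $p_{\mathrm A}$ describes the non-hard-labeled classes. The *variance* vanishes at the optimal $\lambda$. They conclude that the distribution over the non-hard-labeled classes, rather than the confidence of the hard label, is the essential part of the supervision.

Finding the optimal $\lambda$, however, amounts to estimating that confidence, and [1] leaves this step to future work. This raises two questions.

**RQ1: What prevents a learner from fully exploiting the supervision?** The error bound in [1] concerns one procedure and treats the variance term as given. It does not say what is impossible for other procedures.

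**RQ2: What is the best achievable rate?** With two classes, the distribution over the non-hard-labeled classes carries no information. Its value must therefore depend on the mass outside the two leading classes, and this mass can be very small.

**Answer for RQ1.** When either leading class is the hard label, the supervision compares the other leading class with the rare ones. A tiny absolute fluctuation of the rare classes is a large relative fluctuation, and it acts as noise on this comparison. Section 4.1 turns this into a lower bound for all learners, and into a lower bound on the variance term for every data-driven $\lambda$.

**Answer for RQ2.** Section 4.2 matches the lower bound in $n$, $r$ and $B$ simultaneously, with no logarithmic loss. For $\beta\le d/2$, the entire gain can be obtained from instances whose hard label is rare. For $\beta>d/2$, it is better to use the reported probability of the rare classes as a control variate on the ordinary instances.

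## 2 Related Work

### 2.1 Hard Labels with Additional Supervision

Collins et al. [2] collect information on alternative classes from individual annotators. The split of the KL divergence into target and non-target parts also underlies decoupled knowledge distillation [3].

The closest work is [1]. Its Theorem 4.6 bounds the risk of empirical risk minimization in terms of the average KL error $D$ of the soft labels. For small $D$, the cost is of order $\sqrt D$. With the optimal coefficient this becomes the square root of the bias, regardless of $r$. No lower bound is given there.

### 2.2 Minimax Rates for Hard and Soft Labels

The rate $n^{-\beta/(2\beta+d)}$ for hard labels is classical [4, 5]. The rate $n^{-\beta/d}$ for noiseless values is also known, including at random points [6]. DeVore et al. [7] connect the two through the level of additive noise, and our Lemma B.1 is a variant of such bounds.

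On finite domains, Zhao and Zhu [8] compare hard labels, the probability of the sampled label, and full soft labels. We study the complementary observation, in which the probability of the sampled label is the one quantity withheld.

### 2.3 Nuisance Functions under Random Design

Our problem resembles treatment effect estimation [9, 10], with the hard label as the treatment and the rare mass as the baseline. Gao and Han [9] hide an effect by interpolating the baseline at the design points. Their random-design lower bound requires smoothness at most one and loses logarithms. We use the same idea of hiding, at every smoothness and without that loss.

Products of linear factors serve as interpolating polynomials in the lower bounds of Aronow and Lopatto [11], who use them to match moments. We use them to translate a prior. Assouad's method and the squared-cosine prior are standard [12]. Our control variate is a product of residuals, in the spirit of Robinson [13].

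## 3 Formulation

Let $\mathcal X=[0,1]^d$ and $\mathcal Y=\{1,\dots,K\}$ with $K\ge3$. Write $p_k(x)=\Pr(Y=k\mid X=x)$, and let $p_{\ne y}(x)$ be the distribution $p(x)$ conditioned on the class not being $y$. For $\beta>0$, put $s=\lceil\beta\rceil-1$ and

$$\|f\|_\beta=\max_{|\nu|\le s}\|\partial^\nu f\|_\infty+\max_{|\nu|=s}\sup_{x\ne x'}\frac{|\partial^\nu f(x)-\partial^\nu f(x')|}{|x-x'|^{\beta-s}}.$$

The learner observes $n$ independent copies of $(X,Y,q)$. The additional supervision $q$ is a probability vector with $q_Y=0$, namely $p_{\mathrm A}$ renormalized off the hard label. It may be random given $(X,Y)$.

Fix $L\ge1$. For $0<r\le1/8$ and $B\ge0$, let $\mathcal P(r,B)$ consist of the laws with the following properties.

- **(A1)** $X$ has a density with values in $[1/2,2]$, and $\|p_k\|_\beta\le L$ for all $k$.
- **(A2)** $1-p_j(x)-p_k(x)\ge r$ for all $x$ and all $j\ne k$.
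- **(A3)** $\mathbb E\big[(1-p_Y(X))\,D_{\mathrm{KL}}(p_{\ne Y}(X)\,\|\,q)\big]\le B$.

The quantity averaged in (A3) is exactly the bias term of [1, Theorem 4.3]. The case $B=0$ is perfect supervision. We study

$$\mathcal M_n(r,B)=\inf_{\hat f}\ \sup_{\mathcal P(r,B)}\ \mathbb E\Big[\max_k p_k(X)-p_{\hat f(X)}(X)\Big],$$

where $X$ is a fresh instance and $\hat f$ ranges over all classifiers computed from the sample. Define

$$\kappa=\min\Big\{1,\frac{2d}{2\beta+d}\Big\},\qquad \psi_n(r,B)=\min\Big\{n^{-\frac\beta{2\beta+d}},\ (nr^\kappa)^{-\frac\beta d}+\sqrt{B/r}\Big\}.$$

The relative size of the fluctuations that the rare mass can have between neighboring instances is $\sigma_n=\min\{1,n^{-\beta/d}/r\}$. In these terms,

$$\psi_n(r,0)=\min\big\{(nr)^{-\beta/d},\ (\sigma_n^2/n)^{\beta/(2\beta+d)}\big\}.\tag{1}$$

Constants $c,C>0$, including those implicit in $\asymp$, depend only on $d,\beta,L,K$ and on any parameter shown as a subscript. They never depend on $n$, $r$ or $B$.

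## 4 Theoretical Analysis

Sections 4.1 and 4.2 answer RQ1 and RQ2. Section 4.3 compares the result with other settings.

### 4.1 Lower Bounds for All Learners

The first result limits every use of the supervision. The proofs for this subsection are in Appendix A.

**Theorem 4.1.** *If $d\ge3$, then for all $n\ge1$, $0<r\le1/8$ and $B\ge0$,*

$$\mathcal M_n(r,B)\ge c\,\psi_n(r,B).$$

*If $d=2$, then $\mathcal M_n(r,B)\ge c_\gamma n^{-\gamma}\psi_n(r,B)$ for every $\gamma>0$.*

The bound for $B=0$ also applies to any supervision computed from $Y$ and $p_{\ne Y}(X)$. This includes the Top-1 and Top-2 designs of [1].

The difficulty is that perfect supervision consists of exact real numbers, so a single instance can distinguish two fixed models. We therefore randomize the rare mass using local polynomials of degree $n$ with decaying coefficients. Reversing the Bayes class in a region can then be offset, at every observed instance, by translating these coefficients. The cost involves inverse squared distances between instances, which are integrable precisely when $d\ge3$.

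The same construction limits the quality of the soft labels themselves.

**Theorem 4.2.** *Let $d\ge3$. For any soft labels $\hat p^{(1)},\dots,\hat p^{(n)}$ computed from the entire sample,*

$$\sup_{\mathcal P(r,B)}\mathbb E\Big[\frac1n\sum_{i=1}^nD_{\mathrm{KL}}\big(p(X_i)\,\|\,\hat p^{(i)}\big)\Big]\ge c\,\psi_n(r,B)^2.$$

For affine mixtures, this average is the quantity $D(p_{\mathrm A},\lambda)$ of [1]. When $B=0$ it consists entirely of the variance term. Hence no method for choosing $\lambda$ reduces that term below order $\psi_n(r,0)^2$ in the worst case.

### 4.2 Matching Upper Bound

The lower bound of Theorem 4.1 is attained. The proof is in Appendix B.

**Theorem 4.3.** *For all $d\ge1$, $n\ge1$, $0<r\le1/8$ and $B\ge0$,*

$$\mathcal M_n(r,B)\le C\,\psi_n(r,B).$$

To describe the estimators, take two competing classes $j,k$ and perfect supervision. Put $\theta=p_k/p_j$ and $b=(1-p_j-p_k)/p_j$. A hard label outside $\{j,k\}$ reveals $\theta$ exactly. This gives the first term of (1).

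The hard labels $k$ and $j$ reveal only $Z=b$ and $Z=b/\theta$, respectively. Given an estimate $\hat b$ from separate data, set $V=\hat b(X)/Z$. Then

$$\mathbf 1_{Y=j}V+\mathbf 1_{Y=k}(1-V)=\mathbf 1_{Y=j}\,\theta+(\mathbf 1_{Y=j}\,\theta-\mathbf 1_{Y=k})\big(\hat b/b-1\big).\tag{2}$$

The left side is observable. The last term has conditional mean zero for any $\hat b$, and interpolation makes it of size $\sigma_n$. This gives the second term of (1).

Comparing the terms of $\psi_n$ yields the exact condition under which the supervision improves the rate.

**Corollary 4.4.** *Let $d\ge3$. Then $\mathcal M_n(r_n,B_n)=o(n^{-\beta/(2\beta+d)})$ if and only if*

$$r_n\,n^{\max\{\frac\beta d,\frac{2\beta}{2\beta+d}\}}\to\infty\qquad\text{and}\qquad \frac{B_n}{r_n}\,n^{\frac{2\beta}{2\beta+d}}\to0.$$

For example, take $K=d=3$, $\beta=6$ and $B=0$, with a third class of probability of order $n^{-3/2}$. With probability tending to one, this class never occurs as a hard label. Its reported probability still improves the rate from $n^{-2/5}$ to $n^{-4/5}$, and no learner does better.

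### 4.3 The Roles of Confidence and Dimension

For comparison, we record the rate when the optimal mixing coefficient $p_Y(X)$ is supplied. It is the usual noiseless rate. The proofs for this subsection are in Appendix C.

**Proposition 4.5.** *Under (A1) and (A2), suppose the learner observes $(X,Y,p_Y(X))$. The minimax excess risk is of order $n^{-\beta/d}$, uniformly in $r$. The order is the same if the entire vector $p(X)$ is observed.*

Thus, once the optimal coefficient is known, the distribution over the other classes does not improve the minimax rate. Without that coefficient, perfect supervision reaches the soft-label rate only if $r$ stays bounded away from zero (for $d\ge3$). The decomposition in [1] is unaffected, but the statistical ranking of its two components is reversed.

Finally, some restriction on the dimension is necessary in Theorem 4.1.

**Proposition 4.6.** *Let $d=\beta=1$ and $1/n\le r\le1/8$. For every $\gamma>0$,*

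$$c_\gamma n^{-\gamma}(nr^{1/2})^{-1}\le\mathcal M_n(r,0)\le C(nr^{1/2})^{-1}.$$

Here the power of $r$ is $1/2$, whereas $\kappa=2/3$. On the line, unusually close pairs of instances are more useful than averaging.

## 5 Conclusion

We determined how far supervision on non-hard-labeled classes can improve smooth classification in dimension at least three. With perfect supervision, $n$ instances are worth $nr^\kappa$ true soft labels, unless the hard labels alone are already worth more. A bias $B$ costs $\sqrt{B/r}$, up to the hard-label rate. The bias term should therefore be judged relative to the mass outside the two leading classes.

## References

1. K. Sugiyama and M. Uchida. Learning from hard labels with additional supervision on non-hard-labeled classes. arXiv:2507.18098, 2025.
2. K. M. Collins, U. Bhatt, and A. Weller. Eliciting and learning with soft labels from every annotator. *HCOMP*, 2022.
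3. B. Zhao, Q. Cui, R. Song, Y. Qiu, and J. Liang. Decoupled knowledge distillation. *CVPR*, 2022.
4. Y. Yang. Minimax nonparametric classification, Part I: Rates of convergence. *IEEE Transactions on Information Theory*, 1999.
5. J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 2007.
6. D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA Journal of Numerical Analysis*, 2024.
7. R. DeVore, R. D. Nowak, R. Parhi, G. Petrova, and J. W. Siegel. Optimal recovery meets minimax estimation. arXiv:2502.17671, 2025.
8. Q. Zhao and B. Zhu. Towards the fundamental limits of knowledge transfer over finite domains. arXiv:2310.07838, 2023.
9. Z. Gao and Y. Han. Minimax optimal nonparametric estimation of heterogeneous treatment effects. arXiv:2002.06471, 2020.
10. E. H. Kennedy, S. Balakrishnan, J. M. Robins, and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. arXiv:2203.00837, 2022.
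11. P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.
12. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
13. P. M. Robinson. Root-N-consistent semiparametric regression. *Econometrica*, 1988.

## A Proof of Section 4.1

### A.1 Reduction to Testing

Let $X$ be uniform. For functions $g,u$ bounded in absolute value by $1/10$, define

$$p(x)\ \propto\ \Big(e^{g(x)},\ e^{-g(x)},\ \frac{4re^{u(x)}}{K-2},\dots,\frac{4re^{u(x)}}{K-2}\Big).\tag{3}$$

The normalizing sum lies in $[2,2.6]$. Hence $t=1-p_1-p_2$ lies in $[r,3r]$, and $p_1,p_2>1/3$. So (A2) holds, classes 1 and 2 are the leading classes, and $|p_1-p_2|\ge|g|/2$.

Each $p_k$ is a smooth function of $g$ and $F=4r(e^u-1)$, with derivatives bounded uniformly in $r$. Its value at $g=F=0$ is at most $1/2$. Thus (A1) holds whenever $\|g\|_\beta$ and $\|F\|_\beta$ are below a small constant. We will check this using the following consequence of the mean value theorem, valid for $0<\ell\le1$:

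$$\|\partial^\nu f\|_\infty\le A\ell^{\beta-|\nu|}\ \text{ for all }|\nu|\le s+1\quad\Longrightarrow\quad\|f\|_\beta\le CA.\tag{4}$$

Partition $\mathcal X$ into cubes $Q=x_Q+[0,h]^d$, where $1/h$ is an integer. Fix a nonzero smooth function $0\le\phi\le1$ supported in $(0,1)^d$. For signs $\omega=(\omega_Q)$, set

$$g_\omega(x)=\epsilon\sum_Q\omega_Q\,\phi\big((x-x_Q)/h\big),\qquad 0\le\epsilon\le c_0h^\beta .$$

By (4), $\|g_\omega\|_\beta\le Cc_0$. The constant $c_0$ is chosen small.

Let $\mathbb P_\omega$ be the law of the sample when $g=g_\omega$ and $u$ is drawn once from a prior that does not depend on $\omega$. Call $\omega,\omega'$ *neighbors* if they differ in one sign. Write $\operatorname{Aff}(\mathbb P,\mathbb P')=\int\sqrt{d\mathbb P\,d\mathbb P'}$.

**Lemma A.1.** *Average all risks over uniform $\omega$ and over $u$.*

*(i) If $\operatorname{Aff}(\mathbb P_\omega,\mathbb P_{\omega'})\ge1/2$ for all neighbors, every classifier has excess risk at least $c\epsilon$.*

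*(ii) If this affinity bound holds conditionally on $X_i=x$ for every $i$ and $x$, then the conclusion of (i) holds. Moreover, any soft labels satisfy $\mathbb E D_{\mathrm{KL}}(p(X_i)\|\hat p^{(i)})\ge c\epsilon^2$ for every $i$.*

*Proof.* Affinity at least $1/2$ implies total variation at most $\sqrt3/2$. Pairing neighbors shows that every guess of $\omega_Q$ is wrong with probability at least $(1-\sqrt3/2)/2$.

For (i), fix $x\in Q$ and guess $\omega_Q=1$ exactly when $\hat f(x)=1$. A wrong guess costs at least $|g_\omega(x)|/2$, whatever $u$ is. Integrate over $x$.

For (ii), averaging over $x$ gives the hypothesis of (i). Given $X_i=x\in Q$, guess $\omega_Q=1$ exactly when $\hat p^{(i)}_1>\hat p^{(i)}_2$. A wrong guess implies $\|\hat p^{(i)}-p(x)\|_1\ge|g_\omega(x)|/2$. By Pinsker's inequality, the KL error is then at least $g_\omega(x)^2/8$. Integrate again. ∎

### A.2 A Prior That Masks Perfect Supervision

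In this subsection $q=p_{\ne Y}(X)$. Set

$$\delta=\big\lceil\max\{n^{1/d},r^{-1/\beta}\}\big\rceil^{-1},\qquad \sigma=c_0\delta^\beta/r.$$

Then $n\delta^d\le1$ and $2^{-\beta}c_0\sigma_n\le\sigma\le c_0\sigma_n$.

Partition $\mathcal X$ into cells $I$ of side $\delta$ with centers $x_I$, and put $z_I(x)=(x-x_I)/\delta$. Fix a smooth $\chi$ that equals 1 on $[-1/2,1/2]^d$ and vanishes outside $[-1,1]^d$. Define

$$u_\xi(x)=\sigma\sum_I\chi(z_I(x))\sum_{|\nu|\le n}\xi_{I,\nu}\,4^{-|\nu|}z_I(x)^\nu .$$

The coefficients $\xi_{I,\nu}$ are independent, with density $\cos^2(\pi v/2)$ for $v\in[-1,1]$. Let $\Pi$ be their joint density.

Each $x$ lies in the support of at most $3^d$ of the cutoffs, and $\sum_\nu4^{-|\nu|}(1+|\nu|)^{s+1}<\infty$. Hence $\|\partial^\mu u_\xi\|_\infty\le C\sigma\delta^{-|\mu|}$ for $|\mu|\le s+1$, with $C$ independent of $n$. Since $\sigma\le1$, the chain rule gives

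$$\|\partial^\mu F\|_\infty\le Cr\sigma\delta^{-|\mu|}=Cc_0\delta^{\beta-|\mu|}.$$

By (4), every model in the support of the prior belongs to $\mathcal P(r,0)$ when $c_0$ is small.

The function $\cos(\pi v/2)\mathbf 1_{|v|\le1}$ is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2/4$. Translating one coordinate by $a$ therefore leaves affinity at least $1-\pi^2a^2/8$. Taking products gives, for every vector $v$,

$$\int\sqrt{\Pi(\xi)\Pi(\xi+v)}\,d\xi\ge1-\min\{1,2|v|^2\}.\tag{5}$$

For distinct design points, define

$$\Lambda(x)=\max\{1,10\sqrt d\,\delta/|x|\},\qquad W_i=\prod_{l\ne i}\Lambda(X_i-X_l).$$

**Lemma A.2.** *Let $\omega,\omega'$ differ only at $Q$, and let $0<\tau\le2$. Conditionally on $X_1,\dots,X_n$,*

$$1-\operatorname{Aff}(\mathbb P_\omega,\mathbb P_{\omega'})\le\sum_{i:X_i\in Q}\big\{3r+9(\epsilon W_i/\sigma)^\tau\big\}.$$

*Proof.* We first change $u$ at a single design point. Let $I$ be the cell containing $X_i$. Write $z_l=z_I(X_l)$ and $J_i=\{l\ne i:z_l\in[-1,1]^d\}$. The polynomial

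$$P_i(z)=\prod_{l\in J_i}\frac{\langle z-z_l,\ z_i-z_l\rangle}{|z_i-z_l|^2}=\sum_\nu a_\nu z^\nu$$

has degree less than $n$. Let $v^{(i)}$ have coordinates $4^{|\nu|}a_\nu$ in block $I$ and zero elsewhere. Then $u_{v^{(i)}}(X_l)=\sigma\mathbf 1_{l=i}$ for every $l$.

The polynomial norm $\sum_\nu4^{|\nu|}|a_\nu|$ is submultiplicative, and each factor of $P_i$ has norm at most $5\sqrt d/|z_i-z_l|$. Hence $|v^{(i)}|\le2^{-|J_i|}W_i$.

Next, let $E$ be the set of label vectors $y$ such that $y_i\in\{1,2\}$ whenever $X_i\in Q$. For such indices, put $S_i=1$ if $y_i=1$ and $S_i=-1$ if $y_i=2$. Define

$$v(y)=\frac2\sigma\sum_{i:X_i\in Q}S_i\,g_\omega(X_i)\,v^{(i)}.$$

Different blocks are orthogonal, and the cell of $X_i$ contains at most $1+|J_i|\le4^{|J_i|}$ design points. Applying Cauchy–Schwarz within each block gives

$$|v(y)|^2\le4(\epsilon/\sigma)^2\sum_{i:X_i\in Q}W_i^2.\tag{6}$$

For $y\in E$, the parameters $(\omega,\xi)$ and $(\omega',\xi+v(y))$ produce identical supervision. At design points outside $Q$, both $g$ and $u$ are unchanged. At a design point in $Q$, (3) shows that the supervision depends only on $y_i$ and $u+S_ig$. This sum is unchanged, because $g$ becomes $-g$ while $u$ increases by $2S_ig$.

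Affinity cannot increase when we restrict both laws to $E$, and it cannot decrease under a common measurable map. Therefore

$$\operatorname{Aff}\ge\sum_{y\in E}\int\sqrt{\Pi(\xi)\Pi(\xi+v(y))}\ \prod_{i=1}^n\sqrt{p^{\omega,\xi}_{y_i}(X_i)\,p^{\omega',\xi+v(y)}_{y_i}(X_i)}\ d\xi .$$

The shift $v(y)$ depends only on the labels in $Q$. For $X_i\notin Q$ the two probabilities agree, so summing over $y_i$ gives 1.

For $X_i\in Q$, the two probabilities are $(1-t)e^{S_ig}/(2\cosh g)$ and $(1-t')e^{-S_ig}/(2\cosh g)$. Here $t,t'\le3r$ wherever the integrand is nonzero. Their geometric mean is thus at least $(1-3r-\epsilon^2)/2$.

Suppose $N$ design points lie in $Q$. Summing over their $2^N$ label patterns and using (5),

$$1-\operatorname{Aff}\le N(3r+\epsilon^2)+\min\Big\{1,\ 2\max_{y\in E}|v(y)|^2\Big\}.$$

The lemma follows from (6), the inequality $\min\{1,\sum_i a_i^2\}\le\sum_i|a_i|^\tau$, and $\epsilon^2\le(\epsilon W_i/\sigma)^\tau$. ∎

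### A.3 Proof of Theorems 4.1 and 4.2

**Perfect supervision.** Fix $0<\tau\le2$ with $\tau<d$, and take $\epsilon=c_0h^\beta$. Since $\tau<d$,

$$\int_{\mathbb R^d}(\Lambda^\tau-1)\le C_\tau\delta^d,\qquad (1+C_\tau\delta^d)^n\le e^{C_\tau}.$$

Condition on $X_1=x$; the other indices are symmetric. By independence, $\mathbb EW_1^\tau\le C_\tau$. For $i\ne1$,

$$\mathbb E\big[\mathbf 1_{X_i\in Q}W_i^\tau\big]\le C_\tau\int_Q\Lambda(x'-x)^\tau dx'\le C_\tau(h^d+\delta^d).$$

The design has the same law under both hypotheses, so we may average Lemma A.2 over it. Conditionally on $X_1=x$, this gives

$$1-\operatorname{Aff}\le\tfrac38+3rnh^d+C_\tau(1+nh^d)(h^\beta/\sigma_n)^\tau.\tag{7}$$

Let $h$ be the largest reciprocal of an integer that is at most

$$c_1\min\big\{(nr)^{-1/d},\ (\sigma_n^\tau/n)^{1/(\tau\beta+d)}\big\},$$

where $c_1<1$. Then $rnh^d\le c_1^d$ and $nh^d(h^\beta/\sigma_n)^\tau\le c_1^{\tau\beta+d}$. Also $h^\beta/\sigma_n\le c_1^\beta$, because $1/n\le\sigma_n^{d/\beta}$. For $c_1$ small, depending on $\tau$, the right side of (7) is at most $1/2$. Lemma A.1(ii) applies, and

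$$\mathcal M_n(r,0)\ge c_\tau\min\big\{(nr)^{-\beta/d},\ (\sigma_n^\tau/n)^{\beta/(\tau\beta+d)}\big\}.\tag{8}$$

If $d\ge3$, take $\tau=2$. By (1), $\epsilon\asymp\psi_n(r,0)$, which proves both theorems for $B=0$. If $d=2$, take $\tau$ close to 2. Since $\sigma_n\le1$, this loses at most a factor $c_\gamma n^{-\gamma}$.

**Biased supervision.** Take $u=0$, and let $p^0$ be the vector (3) at $g=u=0$. Report $q=p^0_{\ne Y}$ regardless of $\omega$. We check (A3) by bounding KL by the $\chi^2$ divergence.

- If $Y\in\{1,2\}$, the true and reported rare masses are of order $r$ and differ by at most $Cr\epsilon$. Both are spread equally over the rare classes. The divergence is at most $Cr\epsilon^2$.
- The event $Y\ge3$ has probability at most $3r$. On it, all likelihood ratios lie in $[e^{-2\epsilon},e^{2\epsilon}]$, so the divergence is at most $C\epsilon^2$.

Thus (A3) holds when $\epsilon\le c\sqrt{B/r}$.

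The supervision is now a fixed function of $Y$. A design point in $Q$ contributes affinity $t+(1-t)/\cosh g\ge1-\epsilon^2$, and the other points contribute 1. Hence $1-\operatorname{Aff}\le(1+nh^d)\epsilon^2$ conditionally on $X_i=x$. Take $h\asymp n^{-1/(2\beta+d)}$ and

$$\epsilon=c\min\big\{n^{-\beta/(2\beta+d)},\sqrt{B/r}\big\}$$

with $c$ small. Lemma A.1(ii) applies again.

Both theorems now follow from $\mathcal P(r,0)\subset\mathcal P(r,B)$ and $\min\{a,b+b'\}\le\min\{a,b\}+\min\{a,b'\}$. ∎

## B Proof of Section 4.2

### B.1 Preparation for the Proof of Theorem 4.3

Let $M=\binom{s+d}{d}$. Choose $M$ points of $(0,1)^d$ with non-dyadic coordinates at which interpolation by polynomials of degree at most $s$ is uniquely solvable. By continuity, these points lie in disjoint, equal dyadic cubes $\Gamma_1,\dots,\Gamma_M$ with the following property. For any choice of one node in each cube, the Lagrange polynomials exist, and they and their gradients are bounded by $C$ on $[0,1]^d$. Write $\Gamma_l(Q)$ for the rescaled copies in a cube $Q$.

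**Lemma B.1.** *Divide a fixed cube $U$ into $m$ equal dyadic cells $I$, and let $\|\theta\|_\beta\le C$ on $U$. Suppose the tuples $(X_I,A_I,\eta_I,\zeta_I)$ are independent over $I$, with $X_I\in I$, $A_I\in\{0,1\}$ and*

$$\Pr(A_I=1)\ge c,\qquad\mathbb E[\eta_I\mid X_I]=0,\qquad\mathbb E\eta_I^2\le\sigma^2\le C.$$

*From $X_I$, $A_I$ and $R_I=A_I\theta(X_I)+\eta_I+\zeta_I$, one can construct $\hat\theta$ with*

$$\mathbb E\|\hat\theta-\theta\|_{L^1(U)}\le C\Big\{m^{-\beta/d}+(\sigma^2/m)^{\beta/(2\beta+d)}+\frac1m\sum_I\mathbb E|\zeta_I|\Big\}.$$

*Proof.* Rescale $U$ to the unit cube. Consider a dyadic cube $Q$ made of $N$ cells. Let $\varphi_Q$ be the vector of monomials of degree at most $s$, in coordinates that map $Q$ onto $[0,1]^d$. Put

$$G_Q=\frac1N\sum_{I\subset Q}A_I\,\varphi_Q(X_I)\varphi_Q(X_I)^\top.$$

Call $Q$ *good* if the least eigenvalue of $G_Q$ is at least a small constant $c_2$.

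For large $N$, each $\Gamma_l(Q)$ is a union of a fixed fraction of the cells. Ignore any one cell. By Hoeffding's inequality, with probability at least $1-Ce^{-cN}$, each $\Gamma_l(Q)$ still contains at least $cN$ cells with $A_I=1$. Grouping these into disjoint sets of interpolation nodes shows that $Q$ is good. Enlarging $C$ to cover small $N$, we obtain

$$\Pr(Q\text{ is not good}\mid\text{the tuple of any one cell})\le Ce^{-cN}.\tag{9}$$

On a good cube, let $\hat\theta_Q=\varphi_Q^\top G_Q^{-1}N^{-1}\sum_{I\subset Q}\varphi_Q(X_I)R_I$. This formula reproduces the Taylor polynomial of $\theta$, so

$$\sup_Q|\hat\theta_Q-\theta|\le C\Big\{\operatorname{side}(Q)^\beta+\Big|\frac1N\sum_{I\subset Q}\varphi_Q(X_I)\eta_I\Big|+\frac1N\sum_{I\subset Q}|\zeta_I|\Big\}.$$

The middle term has expectation at most $C\sigma/\sqrt N$.

Choose a dyadic $h\in[m^{-1/d},1]$ with $h\asymp\max\{m^{-1/d},(\sigma^2/m)^{1/(2\beta+d)}\}$. At $x$, use the smallest good dyadic cube that contains $x$ and has side at least $h$. Return 0 if there is none.

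The cube $Q_l(x)$ of side $2^lh$ has $N_l=m(2^lh)^d\ge2^{ld}$ cells. For $l\ge1$, it is used only when $Q_{l-1}(x)$ is not good. By (9),

$$\mathbb E|\hat\theta(x)-\theta(x)|\le Ce^{-cm}+C\sum_{l\ge0:\,2^lh\le1}\bigg[\frac\sigma{\sqrt{N_l}}+e^{-c2^{ld}}\Big((2^lh)^\beta+\frac1{N_l}\sum_{I\subset Q_l(x)}\mathbb E|\zeta_I|\Big)\bigg].$$

Integrating over $x$ and summing over $l$ proves the lemma. ∎

### B.2 Proof of Theorem 4.3

Since $\psi_n\ge n^{-\beta/d}$, we may ignore events of probability $Ce^{-cn}$. We may also assume that $n$ exceeds a constant.

**Reduction to odds.** Put $a=1/(4K)$. Fix a dyadic partition into finitely many cubes $U$ on which every $p_k$ varies by at most $a/2$. Using a third of the sample, retain in each $U$ the classes with empirical frequency at least $2a$. With probability at least $1-Ce^{-cn}$, all frequencies are within $a$ of $p_k(x)$ throughout $U$. On this event every Bayes class is retained, and every retained class has $p_k\ge a$ on $U$.

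Fix a retained class $j$, estimate $p_k/p_j$ for each retained $k$, and predict the class with the largest estimate. The excess risk at $x$ is at most twice the sum of the estimation errors at $x$. It therefore suffices to estimate $\theta=p_k/p_j$ in $L^1(U)$, where $j\ne k$ and $p_j,p_k\ge a$.

Put $t=1-p_j-p_k$ and $b=t/p_j$. On $U$ we have $\theta\le1/a$, $b\ge r$, and $\|\theta\|_\beta,\|b\|_\beta\le C$.

From the remaining data, form two independent samples whose sizes are Poisson with mean $n/4$. The data suffice except with probability $Ce^{-cn}$, so we may analyze untruncated Poisson samples. Disjoint cells then contain independent data.

Below, points are picked uniformly among the eligible ones. If a required point is missing in a cell $I$, we let $X_I$ be its center and set $A_I=R_I=\eta_I=\zeta_I=0$.

**Errors in the reported ratios.** For an observation with $X\in U$, let $q_\circ=\sum_{l\ne j,k}q_l$. Define a reported ratio $Z$ and its true value $Z^*$ as follows.

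| Hard label | $Z$ | $Z^*$ |
|---|---|---|
| $Y=k$ | $q_\circ/q_j$ | $b(X)$ |
| $Y=j$ | $q_\circ/q_k$ | $b(X)/\theta(X)$ |
| otherwise | $q_k/q_j$ | $\theta(X)$ |

By (A3), $0<Z<\infty$ almost surely. Put $\Delta=\min\{1,|\log(Z/Z^*)|\}$.

Let $\alpha_1,\alpha_2$ be the masses of the numerator and denominator under $p_{\ne Y}$, and $\tilde\alpha_1,\tilde\alpha_2$ their masses under $q$. KL dominates the squared Hellinger distance and does not increase when classes are merged. Hence

$$D_{\mathrm{KL}}(p_{\ne Y}\|q)\ge\sum_{i=1}^2\alpha_i\big(1-\sqrt{\tilde\alpha_i/\alpha_i}\big)^2\ge c\min\{\alpha_1,\alpha_2\}\,\Delta^2.$$

The quantity $(1-p_Y)\min\{\alpha_1,\alpha_2\}$ is at least $ar$ in the first two rows, and at least $a$ in the third. Thus (A3) gives

$$\mathbb E[\Delta^2;\ X\in U,\ Y\in\{j,k\}]\le CB/r,\qquad\mathbb E[\Delta^2;\ X\in U,\ Y\notin\{j,k\}]\le CB.\tag{10}$$

We now apply Lemma B.1 in three ways.

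**Estimator 1: hard labels.** Take $m\asymp n$ and pick a point in each cell. Set $A_I=\mathbf 1_{Y=j}$ and $R_I=\mathbf 1_{Y=k}$. Then $\eta_I=R_I-A_I\theta(X_I)$ is bounded and has conditional mean zero. The error is at most $Cn^{-\beta/(2\beta+d)}$.

**Estimator 2: rare hard labels.** We may assume $nr\ge1$, since otherwise (11) below is trivial. Take $m\asymp nr$. In each cell, pick a point with $Y\notin\{j,k\}$; one exists with probability at least $c$. Set $A_I=1$, $R_I=\min\{Z,1/a\}$ and $\eta_I=0$.

Then $|\zeta_I|\le C\Delta$. Bounding the sum over picked points by the sum over all eligible points, (10) gives $\sum_I\mathbb E\zeta_I^2\le CnB$. By Cauchy–Schwarz, the error is at most

$$C\big\{(nr)^{-\beta/d}+\sqrt{B/r}\big\}.\tag{11}$$

**Estimator 3: control variate.** We claim the error bound

$$C\big\{n^{-\beta/d}r^{-2\beta/(2\beta+d)}+\sqrt{B/r}\big\}.\tag{12}$$

If $\sigma_n$ exceeds a small constant $c_3$, Estimator 1 already achieves this. Assume therefore that $\sigma_n=n^{-\beta/d}/r\le c_3$. Take $m\asymp n$, so that the cells have side $\delta\asymp n^{-1/d}$.

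From the first Poisson sample, pick one point labeled $k$ in each $\Gamma_l(I)$. All these points exist with probability at least $c$. Let $\hat b$ be the polynomial interpolating their values of $Z$. Let $\bar Z$ and $\Delta_I$ be the largest values of $Z$ and $\Delta$ among them. Define

$$H_I=\{x\in I:\hat b(x)\ge\bar Z/2\}.$$

The polynomial equals $\bar Z$ at one node, and $|\nabla\hat b|\le C\bar Z/\delta$ on $I$. Hence $H_I$ has volume at least $c\delta^d$.

Suppose $\Delta_I\le c_3$. Each interpolated value is then within $C\Delta_I\bar Z$ of the true one. On $H_I$, using $b\ge r$,

$$|\hat b-b|\le C\delta^\beta+C\Delta_I\bar Z\le C\sigma_n b+C\Delta_I\hat b .$$

Divide by $b$ and rearrange. For small $c_3$, and with $C_1$ independent of $c_3$,

$$|\hat b/b-1|\le C_1(\sigma_n+\Delta_I)\le1/2\quad\text{on }H_I.\tag{13}$$

Whatever the value of $\Delta_I$, pick from the second sample a point $(X_I,Y,q)$ with $X_I\in H_I$, without looking at $Y$ or $q$. Set

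$$A_I=\mathbf 1_{Y=j},\qquad V=\min\{\hat b(X_I)/Z,\ 2/a\},\qquad R_I=\mathbf 1_{Y=j}V+\mathbf 1_{Y=k}(1-V).$$

Then $\Pr(A_I=1)\ge c$. For the analysis, let $\rho_I$ be $\hat b(X_I)/b(X_I)-1$ clipped to $[-C_1\sigma_n,C_1\sigma_n]$. Define

$$\eta_I=(\mathbf 1_{Y=j}\theta(X_I)-\mathbf 1_{Y=k})\,\rho_I,\qquad\zeta_I=R_I-A_I\theta(X_I)-\eta_I .$$

We have $|\eta_I|\le C\sigma_n$. Given $X_I$ and the first sample, its mean is $(p_j\theta-p_k)\rho_I=0$.

We next check that

$$|\zeta_I|\le C(\Delta_I+\Delta)\,\mathbf 1_{Y\in\{j,k\}}.$$

- If $Y\notin\{j,k\}$, then $\zeta_I=0$.
- If $\Delta_I>c_3$ or $\Delta=1$, the bound holds because $0\le V\le2/a$, so $\zeta_I$ is bounded.
- Otherwise (13) gives $\hat b(X_I)/Z^*\le3/(2a)$, so $|V-\hat b(X_I)/Z^*|\le C\Delta$. It also shows that the clipping in $\rho_I$ removes at most $C_1\Delta_I$. The bound now follows from (2).

Summing over all eligible points as before, (10) gives $\sum_I\mathbb E\zeta_I^2\le CnB/r$. Lemma B.1 bounds the error by

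$$C\big\{n^{-\beta/d}+(\sigma_n^2/n)^{\beta/(2\beta+d)}+\sqrt{B/r}\big\},$$

which implies (12).

Choosing the estimator with the smallest of the three bounds gives $C\psi_n(r,B)$. ∎

## C Proof of Section 4.3

### C.1 Proof of Proposition 4.5

Retain classes as in Appendix B.2. For each retained $k$, take $m\asymp n$ cells and pick a point labeled $k$ in each. Its confidence is an exact value of $p_k$. Lemma B.1, with $\eta_I=\zeta_I=0$, estimates $p_k$ with error $Cn^{-\beta/d}$. Predict the class with the largest estimate.

For the lower bound, use (3) with $u=0$ and $\epsilon=c_0h^\beta$. Even with full soft labels, neighboring laws agree on the event that no design point lies in $Q$. Thus $1-\operatorname{Aff}\le nh^d$. Take $1/h=\lceil(2n)^{1/d}\rceil$ and apply Lemma A.1(i). ∎

### C.2 Proof of Proposition 4.6

Here $\sigma_n=1/(nr)$. The lower bound is (8) with $\tau$ sufficiently close to 1.

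For the upper bound, use the reduction of Appendix B.2 with $m\asymp n\sqrt r$. Split each cell into $\lceil1/r\rceil$ equal intervals, of length $\asymp\sqrt r/n$. Independently, each interval contains both a point $x$ labeled $j$ and a point $x'$ labeled $k$ with probability at least $cr$. Each cell therefore contains such a pair with probability at least $c$.

Pick one pair, and set $X_I=x$ and $A_I=1$. Dividing the two reported ratios gives

$$R_I=\theta(x)\,b(x')/b(x).$$

Since $b$ is Lipschitz and $b\ge r$, we have $|R_I-\theta(x)|\le C/(n\sqrt r)$. Apply Lemma B.1 with $\eta_I=0$. ∎

## D Limitation

The results are worst-case statements for a fixed number of classes and a design density bounded above and below. The constants are not optimized, and the estimator is tuned using $\beta$, $L$, $r$ and $B$.

Smoothness is imposed on the probabilities. Imposing it on their logarithms would exclude the rapid relative fluctuations used in the lower bound, and would define a different problem.

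For $d=2$ we determine the rate only up to a factor $n^{o(1)}$. For $d=1$ we do not determine it for all $\beta$ and $r$.
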